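# A Short Proof of Resilient Constrained Consensus, with an Exponential Rate for Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Mou and Sundaram proposed a projected consensus algorithm for agents with local convex constraints and Byzantine neighbors. Their main theorem states that, under network and constraint redundancy, the normal agents reach a feasible consensus exponentially fast. This paper gives a short, self-contained analysis based on one quantity: the radius of the smallest ball that contains all normal states and has a feasible center. Under the same hypotheses, one inequality for this radius gives convergence for all closed convex constraints, and an exponential rate when the redundant subfamilies of constraints are boundedly linearly regular. The rate claim is false without an additional hypothesis, as an example with two tangent discs shows. The regularity condition is also necessary for an exponential bound that is uniform over admissible networks and bounded initial states.

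**Index Terms:** Byzantine resilience; constrained consensus; linear regularity.

## I. Introduction

In constrained consensus, each agent averages the states of its neighbors and projects the result onto a private convex set. The aim is agreement on a point common to all the sets. When some neighbors are Byzantine, an agent must filter what it receives, and the filter also discards honest information. The graph that remains need not be strongly connected, and the attacker can move its roots from one step to the next.

Wang, Mou and Sundaram [1] address this with two redundancy conditions: the filtered graph repeatedly has at least $\varphi$ roots, and any $\varphi$ constraints determine the feasible set. Their main result [1, Theorem 2] asserts exponentially fast convergence to a common feasible point. All statements quoted from [1] are those of its arXiv version.

*Literature review:* Projected consensus was analyzed in [2] for doubly stochastic weights and in [3] for unbalanced, jointly strongly connected networks. Nedić and Liu [4] obtain an exponential rate for regular sets on rooted graphs. They require an absolute probability sequence bounded away from zero, which need not exist when an agent is ignored by all others.

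For Byzantine networks, [5] treats complete graphs and regular sets with a single common point. The closest later work is that of Zhu, Velasquez and Liu [6]. They prove an exponential rate for a related algorithm with affine constraints and changing roots. Their proof uses products of block matrices, a mixed matrix norm, and separate arguments for unique and non-unique solutions. They also point out that constrained consensus is not exponentially fast in general.

The argument in [1] has two stages. The filter is shown to be well defined by an induction with Radon's theorem and a study of faces of polytopes. Convergence is then argued from results on infinite products of stochastic matrices, an earlier lemma on projected consensus, and a leader-follower theorem.

*Statement of Contributions:* We replace the second stage by a direct argument that uses no convergence theorem and no matrix products. Agreement and feasibility are obtained together, for root and non-root agents alike. Under the degree and redundancy hypotheses of [1], we prove the following.

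1. For arbitrary closed convex constraints, the normal states converge to a common feasible point (Theorem 2a).
2. The convergence is exponential if every subfamily of $\varphi$ constraints is boundedly linearly regular (Theorem 2b). This covers polyhedral constraints and feasible sets with an interior point.
3. The unrestricted rate claim in [1, Theorem 2] is false, so that statement cannot be proved as printed. The condition in item 2 is exactly what a uniform exponential bound requires (Theorem 3).

The first stage [1, Theorem 1] is reproved in a few lines with its original constants.

Several ingredients are borrowed. Helly's theorem is applied to related filters in [7], [8], and our count of large weights follows [7, Lemma 6]. Lemma 1a adapts a fact about compositions of rooted graphs from [9]. The projection inequality is used as in [2], and squared increments are summed along a path as in [4]. Enclosing balls measure progress for unconstrained agreement in [10], [11], and [11] also shifts the center using convexity of the squared norm. The step specific to this paper is to keep the center feasible and shift it toward a feasible point supplied by $\varphi$ agents that everyone has heard from.

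Section II fixes the model, and Section III treats the filter. Section IV proves the main result. Section V shows why the rate needs regularity, and Section VI concludes.

*Notations:* The norm is Euclidean and balls are closed. The distance from a point $y$ to a set $\mathcal Y$ is $\operatorname{dist}(y,\mathcal Y)$. For an index set $\mathcal A$, the convex hull of $\{x_j: j\in\mathcal A\}$ is $\mathcal H(x_{\mathcal A})$. A *root* of a directed graph is a vertex with a path to every vertex.

## II. Problem Formulation

### A. Agents and Constraints

The normal agents form the set $\mathcal V=\{1,\dots,m\}$. Agent $i$ has a state $x_i(t)\in\mathbb R^n$, $t=0,1,\dots$, and a closed convex set $\mathcal X_i$ with projection $\mathcal P_i$. The feasible set $\mathcal X=\bigcap_{i\in\mathcal V}\mathcal X_i$ is nonempty. The initial states are arbitrary.

### B. The Attack

At time $t$, agent $i$ hears a set $\mathcal N_i(t)\subset\mathcal V$ of normal agents, which includes $i$, and a set $\mathcal M_i(t)$ of Byzantine agents. The latter send arbitrary vectors, which may depend on the receiver. Agent $i$ cannot tell the two kinds apart, but it knows an integer $\kappa_i(t)$ with $|\mathcal M_i(t)|\le\kappa_i(t)\le\bar\kappa$. Write $\mathcal N_i^+(t)=\mathcal N_i(t)\cup\mathcal M_i(t)$ and $d_i(t)=|\mathcal N_i^+(t)|$.

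### C. The Problem

Each normal agent computes a vector $v_i(t)$ by Algorithm 1 below and sets
$$x_i(t+1)=\mathcal P_i(v_i(t)).\tag{1}$$
The question is whether, and how fast, the states approach a common point of $\mathcal X$.

## III. The Resilient Convex Combination

### A. The Algorithm

The algorithm of [1] is defined under the following degree condition.

**Assumption 1.** For all $i$ and $t$, $d_i(t)\ge(n+1)\kappa_i(t)+2$.

In this section the time is fixed and omitted, and $x_j$ denotes the vector that agent $i$ receives from $j$.

**Algorithm 1** (from [1]).

1. Choose an integer $\sigma_i\in[n\kappa_i+2,\ d_i-\kappa_i]$.
2. For each of the $s_i=\binom{d_i-1}{\sigma_i-1}$ sets $\mathcal S\subset\mathcal N_i^+\setminus\{i\}$ of size $\sigma_i-1$, choose
$$\xi_{\mathcal S}\in\mathcal H(x_{\mathcal S})\ \cap\bigcap_{\mathcal F\subset\mathcal S,\ |\mathcal F|=\kappa_i}\mathcal H\big(x_{(\mathcal S\setminus\mathcal F)\cup\{i\}}\big),\tag{2}$$
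taking $\xi_{\mathcal S}=x_i$ whenever $x_i\in\mathcal H(x_{\mathcal S})$.
3. Output $v_i=\big(x_i+\sum_{\mathcal S}\xi_{\mathcal S}\big)/(s_i+1)$.

**Theorem 1** *(Validity of Algorithm 1).* Under Assumption 1, the set in (2) is nonempty, and there are weights such that
$$v_i=\sum_{j\in\mathcal N_i}w_{ij}x_j,\qquad w_{ij}\ge0,\qquad\sum_{j\in\mathcal N_i}w_{ij}=1.\tag{3}$$
At least $\gamma_i=d_i-\kappa_i-\sigma_i+2$ of these weights, including $w_{ii}$, are no smaller than $\alpha_i=\frac1{(s_i+1)(n+1)}$.

### B. Proof of Theorem 1

We use two classical facts [12]. By Helly's theorem, finitely many convex sets in $\mathbb R^n$ have a common point if every $n+1$ or fewer of them do. By Carathéodory's theorem, a point in the convex hull of a subset of $\mathbb R^n$ is a convex combination of at most $n+1$ of its points.

*Existence.* Take at most $n+1$ of the hulls in (2). If $\mathcal H(x_{\mathcal S})$ is not among them, they all contain $x_i$. Otherwise at most $n$ sets $\mathcal F$ are involved, and these cover at most $n\kappa_i<|\mathcal S|$ indices. An uncovered $\ell\in\mathcal S$ then gives a common point $x_\ell$. Helly's theorem applies.

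*Weights.* For each $\mathcal S$, some $\mathcal F$ contains all Byzantine members of $\mathcal S$. So $\xi_{\mathcal S}$ is a convex combination of states of agents in $\mathcal N_i$. When $\mathcal S\subset\mathcal N_i$, choose this combination by Carathéodory's theorem in $\mathcal H(x_{\mathcal S})$, so that some member of $\mathcal S$ has coefficient at least $1/(n+1)$.

Substituting these combinations into $v_i$ gives (3) with $w_{ii}\ge1/(s_i+1)$. Moreover, every $(\sigma_i-1)$-subset of $\mathcal N_i\setminus\{i\}$ contains an index of weight at least $\alpha_i$. Hence at most $\sigma_i-2$ of the $|\mathcal N_i|\ge d_i-\kappa_i$ weights are below $\alpha_i$. ∎

## IV. Resilient Constrained Consensus

### A. Redundancy and Regularity

As in [1], take $\sigma_i(t)=n\kappa_i(t)+2$. Fix weights $w_{ij}(t)$ with the properties in Theorem 1, and set $w_{ij}(t)=0$ for $j\notin\mathcal N_i(t)$. Since $d_i(t)\le m+\bar\kappa$,
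$$\alpha:=\min_{i,t}\alpha_i(t)\ \ge\ \frac{2^{-(m+\bar\kappa)}}{n+1}.\tag{4}$$
Let $\mathbb N(t)$ be the graph on $\mathcal V$ with an edge $j\to i$ whenever $w_{ij}(t)\ge\alpha$. It has a self-loop at every agent.

**Assumption 2** *(Redundancy).* There are positive integers $\varphi$ and $B$ with the following properties.

**a.** *[Network]* Among any $B$ consecutive times, there is one at which $\mathbb N(t)$ has at least $\varphi$ roots.

**b.** *[Constraints]* For every $\mathcal J\subset\mathcal V$ with $|\mathcal J|=\varphi$, one has $\bigcap_{j\in\mathcal J}\mathcal X_j=\mathcal X$.

This is implied by Assumption 2 of [1], which also requires $\mathbb N(t)$ to be rooted at all other times.

**Definition 1.** A pair of numbers $\delta,K\ge0$ is an *error bound* on a ball $\Omega$ if
$$\operatorname{dist}(y,\mathcal X)\le\delta+K\max_{j\in\mathcal J}\operatorname{dist}(y,\mathcal X_j)\tag{5}$$
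for all $y\in\Omega$ and all $\mathcal J\subset\mathcal V$ with $|\mathcal J|=\varphi$. The constraints are *$\varphi$-regular* if every ball has an error bound with $\delta=0$.

Under Assumption 2b, $\varphi$-regularity is the usual bounded linear regularity [13] of each subfamily of $\varphi$ sets.

### B. Main Result

Define
$$\rho(t)=\min_{z\in\mathcal X}\ \max_{i\in\mathcal V}\|x_i(t)-z\|.$$
The minimum is attained because $\mathcal X$ is closed and nonempty.

**Theorem 2** *(Resilient Constrained Consensus).* Consider any run of update (1) for which Assumptions 1 and 2 hold.

**a.** *[Convergence]* All normal states converge to a common point $x^*\in\mathcal X$.

**b.** *[Rate]* Suppose the constraints are $\varphi$-regular and the initial states lie in a bounded set $\mathcal D$. Then
$$\|x_i(t)-x^*\|\le C\lambda^t\rho(0)\qquad\text{for all } i\in\mathcal V,\ t\ge0,\tag{6}$$
where $C>0$ and $\lambda\in(0,1)$ depend only on $\mathcal D$, the constraint sets, and $m,n,\bar\kappa,\varphi,B$.

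A *route* from $j$ at time $t$ to $i$ at time $t+\ell$ is a sequence $j=i_0,i_1,\dots,i_\ell=i$ in which $i_k\to i_{k+1}$ is an edge of $\mathbb N(t+k)$ for each $k<\ell$. Each half of Assumption 2 enters the proof through one elementary fact, proved in the Appendix.

**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $L=m^2B$.

**a.** *[Common sources]* For every $t$ there is a set $\mathcal J$ of $\varphi$ agents such that each $j\in\mathcal J$ at time $t$ has a route to every agent at time $t+L$.

**b.** *[Error bound]* For every ball $\Omega$ and every $\delta>0$, there is a $K$ for which (5) holds.

**Proof of Theorem 2:**

*Step 1: Balls centered in $\mathcal X$ are invariant.* Let $z\in\mathcal X$ and $y=x_i(\tau+1)$. Since $y$ is the projection of $v_i(\tau)$ onto a convex set containing $z$, we have $\langle v_i(\tau)-y,\ y-z\rangle\ge0$. Expanding $x_j(\tau)-z=(x_j(\tau)-y)+(y-z)$ and using (3) therefore gives
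$$\sum_jw_{ij}(\tau)\|x_j(\tau)-z\|^2\ \ge\ \|y-z\|^2+\sum_jw_{ij}(\tau)\|x_j(\tau)-y\|^2.\tag{7}$$
Thus a ball centered in $\mathcal X$ that contains all states at one time contains them at all later times. In particular, $\rho$ is nonincreasing.

Fix a ball $\Omega$ centered in $\mathcal X$ that contains the initial states, and fix any error bound $(\delta,K)$ on $\Omega$.

*Step 2: A state far from its source lies deep inside the ball.* Fix $t\ge1$, let $z\in\mathcal X$ attain $\rho(t)$, and put
$$u(y)=\rho(t)^2-\|y-z\|^2.$$
By Step 1, $u$ is nonnegative at every state from time $t$ on. Inequality (7) reads
$$u(x_i(\tau+1))\ge\sum_jw_{ij}(\tau)\Big(u(x_j(\tau))+\|x_j(\tau)-x_i(\tau+1)\|^2\Big).$$
Let $y_k=x_{i_k}(t+k)$, $0\le k\le L$, be the states along a route. Keeping one term of the sum gives
$$u(y_{k+1})\ge\alpha\big(u(y_k)+\|y_{k+1}-y_k\|^2\big).$$
Iterating, and then applying the Cauchy–Schwarz inequality, we obtain
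$$u(y_L)\ \ge\ \alpha^L\sum_{k=0}^{L-1}\|y_{k+1}-y_k\|^2\ \ge\ \frac{\alpha^L}{L}\|y_L-y_0\|^2.\tag{8}$$

*Step 3: Move the center.* Take $\mathcal J$ from Lemma 1a. Fix $c\in\mathcal J$, and let $p$ be the point of $\mathcal X$ nearest to $x_c(t)$.

Let $y$ be any state at time $t+L$, and put $\Delta=\max_{j\in\mathcal J}\|y-x_j(t)\|$. By (8), $\Delta^2\le L\alpha^{-L}u(y)$. For each $j\in\mathcal J$, the point $x_j(t)$ lies in $\mathcal X_j$, because $t\ge1$, and is within $2\Delta$ of $x_c(t)$. So (5) gives $\|x_c(t)-p\|\le\delta+2K\Delta$, and hence $\|y-p\|\le\delta+(2K+1)\Delta$. Squaring yields
$$\|y-p\|^2\le2\delta^2+M\,u(y),\qquad M:=2(2K+1)^2L\alpha^{-L}.$$
The point $z'=(Mz+p)/(M+1)$ lies in $\mathcal X$ and does not depend on $y$. By convexity of the squared norm,
$$\|y-z'\|^2\le\frac{M\|y-z\|^2+\|y-p\|^2}{M+1}\le\frac{M\rho(t)^2+2\delta^2}{M+1}.$$
With $q=M/(M+1)<1$, this proves
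$$\rho(t+L)^2\le q\,\rho(t)^2+2(1-q)\delta^2\qquad\text{for all }t\ge1.\tag{9}$$

*Step 4: Iterate.* From (9), $\rho(1+kL)^2\le q^k\rho(0)^2+2\delta^2$ for all $k\ge0$. Hence $\lim_t\rho(t)^2\le2\delta^2$. Lemma 1b allows every $\delta>0$, so $\rho(t)\to0$.

By Step 1, all states from time $t$ on lie in one ball of radius $\rho(t)$ centered in $\mathcal X$. They therefore converge to a common point $x^*$, with
$$\operatorname{dist}(x^*,\mathcal X)\le\rho(t),\qquad\|x_i(t)-x^*\|\le2\rho(t)$$
for every $t$. Since $\mathcal X$ is closed, this proves **a**.

For **b**, choose $\Omega\supset\mathcal D$ and take $\delta=0$. Monotonicity of $\rho$ then gives $\rho(t)^2\le q^{t/L-1}\rho(0)^2$ for all $t\ge0$. So (6) holds with $C=2q^{-1/2}$ and $\lambda=q^{1/(2L)}$. Replacing $\alpha$ in $M$ by its lower bound (4) makes these constants independent of the run. ∎

**Remark 1.** The weights in (3) need not be unique, but the choice is harmless. Suppose Assumption 2a holds for some other weights satisfying (3), possibly with small self-weights. Average them with the weights of Theorem 1. The proof then applies with $\alpha/2$ in place of $\alpha$. □

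### C. Special Cases with an Exponential Rate

**Corollary 1.** Under Assumptions 1 and 2, the bound (6) holds in each of the following cases:

1. All $\mathcal X_i$ coincide, as in unconstrained consensus.
2. All $\mathcal X_i$ are polyhedra.
3. $\mathcal X$ has an interior point.

*Proof:* We check $\varphi$-regularity. In case 1, take $K=1$.

In case 2, describe the sets $\mathcal X_j$, $j\in\mathcal J$, by inequalities $a_k^\top y\le b_k$ with $\|a_k\|=1$. Together these describe $\mathcal X$. Hoffman's theorem [14] states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Each violation is at most the distance to the corresponding $\mathcal X_j$.

Case 3 is a standard argument (see [2]). Let $\mathcal X$ contain the ball with center $z$ and radius $r>0$, and put $\eta=\max_{j\in\mathcal J}\operatorname{dist}(y,\mathcal X_j)$. If $\eta=0$, then $y\in\mathcal X$. Otherwise, for each $j\in\mathcal J$, the point $y'=(ry+\eta z)/(r+\eta)$ is a convex combination of $\mathcal P_j(y)$ and $z+\frac r\eta(y-\mathcal P_j(y))$, both of which lie in $\mathcal X_j$. Hence $y'\in\mathcal X$, and $\operatorname{dist}(y,\mathcal X)\le\eta\|y-z\|/r$. ∎

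Case 3 includes the constrained consensus simulation in [1].

## V. A Counterexample and the Need for Regularity

Tangent sets are the classical cause of slow convergence in projection methods, and the necessity of regularity for alternating projections is studied in [15]. Both phenomena occur for Algorithm 1.

**Theorem 3** *(Sharpness).*

**a.** *[Slow convergence]* For every integer $\kappa\ge0$, there is a run in $\mathbb R^2$ on a complete graph of $4\kappa+4$ normal agents, each with $\kappa$ Byzantine neighbors, such that Assumptions 1 and 2 hold with $B=1$ and
$$\|x_i(t)-x^*\|\ge(t+1)^{-1/2}\qquad\text{for all }i,t.$$

**b.** *[Necessity]* Fix $\varphi$, $B$, $\bar\kappa$ and constraints satisfying Assumption 2b. Suppose that for every bounded $\mathcal D$ there are $C$ and $\lambda\in(0,1)$ such that (6) holds for all runs that start in $\mathcal D$ and satisfy Assumptions 1 and 2a. Then the constraints are $\varphi$-regular.

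Since $B=1$ in part **a**, the graph $\mathbb N(t)$ is rooted at every time. The example thus meets every hypothesis of [1, Theorem 2].

**Proof of Theorem 3a:** Put $k=2\kappa+2$, $m=2k$ and $\varphi=k+1$. Give $k$ *upper* agents the unit disc centered at $(0,1)$, and give $k$ *lower* agents the unit disc centered at $(0,-1)$. Then $\mathcal X=\{0\}$, so $x^*=0$. Any $k+1$ agents include both kinds, so Assumption 2b holds.

Here $d_i=2k+\kappa\ge3\kappa+2$, $\sigma_i=k$ and $\gamma_i=k+2$. By Theorem 1, a strongly connected component of $\mathbb N(t)$ with no incoming edge has at least $k+2>m/2$ agents. There is therefore exactly one such component, and all its agents are roots. So Assumption 2a holds with $B=1$.

Let each Byzantine neighbor send every receiver that receiver's own state. Suppose the upper agents are at $(a,b)$ and the lower agents at $(a,-b)$, where
$$a>0,\qquad 0\le b\le1,\qquad a^2+(1-b)^2=1.\tag{10}$$
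For an upper agent, exactly $\binom k{k-1}=k$ of the sets $\mathcal S$ consist only of lower agents, and these give $\xi_{\mathcal S}=(a,-b)$. Every other $\mathcal S$ contains a neighbor that sends $(a,b)$, and so gives $\xi_{\mathcal S}=(a,b)$. Since $s_i=\binom{2k+\kappa-1}{k-1}\ge2k-1$,
$$v_i=(a,\theta b),\qquad\theta=1-\frac{2k}{s_i+1}\in[0,1).$$
The distance $r$ from $v_i$ to $(0,1)$ satisfies $r^2=a^2+(1-\theta b)^2\in[1,\,1+a^2]$. The next upper state is therefore
$$(a',b')=\Big(\frac ar,\ 1-\frac{1-\theta b}{r}\Big),$$
and by symmetry the next lower state is $(a',-b')$. Condition (10) is preserved, and
$$\frac1{a'^2}=\frac{r^2}{a^2}\le\frac1{a^2}+1.$$
Starting from $a=b=1$ gives $a\ge(t+1)^{-1/2}$ at time $t$. ∎

**Proof of Theorem 3b:** If $\varphi=1$, every $\mathcal X_j$ equals $\mathcal X$ and the claim is immediate. Let $\varphi\ge2$. Fix a ball $\Omega$, take $C,\lambda$ for $\mathcal D=\Omega$, and choose an integer $T\ge1$ with $C\lambda^T\le1/2$.

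Given $y\in\Omega$ and $\mathcal J$ with $|\mathcal J|=\varphi$, use the network $\mathcal N_i=\mathcal J\cup\{i\}$ with $\kappa_i=0$. Algorithm 1 then returns the plain average over $\mathcal N_i$, every agent of $\mathcal J$ is a root, and Assumptions 1 and 2a hold. Start all agents at $y$, so that $\rho(0)=\operatorname{dist}(y,\mathcal X)$.

Put $\eta=\max_{j\in\mathcal J}\operatorname{dist}(y,\mathcal X_j)$. Projections are nonexpansive, so for $j\in\mathcal J$,
$$\|x_j(t+1)-y\|\le\|v_j(t)-y\|+\|\mathcal P_j(y)-y\|\le\max_{\ell\in\mathcal J}\|x_\ell(t)-y\|+\eta.$$
Thus $\|x_j(T)-y\|\le T\eta$, and (6) gives
$$\operatorname{dist}(y,\mathcal X)\le\|y-x^*\|\le T\eta+\tfrac12\operatorname{dist}(y,\mathcal X).$$
This is (5) with $\delta=0$ and $K=2T$. ∎

## VI. Conclusion

Under the degree and redundancy conditions of [1], the single recursion (9) yields resilient consensus for all closed convex constraints, and an exponential rate for $\varphi$-regular ones. Without regularity, the error can decay as slowly as $t^{-1/2}$, and no uniform bound of the form (6) holds. The convergence proof uses Algorithm 1 only through (3) and the lower bounds on the weights. It therefore applies to any filter with these properties whose graphs satisfy Assumption 2a.

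## Appendix

### Proof of Lemma 1a

Let $\mathcal A_j(\tau)$ be the set of agents reached at time $\tau$ by a route from $j$ at time $t$. Then $\mathcal A_j(t)=\{j\}$, and the self-loops make $\mathcal A_j(\tau)$ nondecreasing in $\tau$. Suppose fewer than $\varphi$ of the sets $\mathcal A_j(t+L)$ equal $\mathcal V$.

There are at least $m^2$ times $\tau\in[t,t+L-1]$ at which $\mathbb N(\tau)$ has at least $\varphi$ roots. At each of them, some root $j$ has $\mathcal A_j(\tau)\ne\mathcal V$. Since this set contains a root, an edge of $\mathbb N(\tau)$ leaves it, and it grows at that step. Hence $\sum_j|\mathcal A_j(t+L)|\ge m+m^2$, although the sum is at most $m^2$. ∎

### Proof of Lemma 1b

Inequality (5) is trivial where $\operatorname{dist}(y,\mathcal X)<\delta$. The rest of $\Omega$ is compact, and on it the continuous function $\max_{j\in\mathcal J}\operatorname{dist}(y,\mathcal X_j)$ is positive by Assumption 2b. The ratio of $\operatorname{dist}(y,\mathcal X)$ to this function is therefore bounded there. Take for $K$ a bound valid for all of the finitely many sets $\mathcal J$. ∎
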